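# A short proof of the maximum principle for a Lagrange problem governed by a Roesser model with Caputo derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Kamocki's maximum principle for a Roesser system with partial Caputo derivatives of orders in $(0,1)$ and an integral cost, without state or terminal constraints. The controls and boundary data are essentially bounded. The dynamics are Lipschitz in the state, and the dynamics and the integrand are differentiable in the state and satisfy Carathéodory and growth conditions. We make a separate needle variation in each cell of a grid and add the resulting inequalities. One weighted-norm estimate controls the state increments, and dominated convergence removes the remainders.

**Key words:** fractional Roesser model, Caputo derivative, maximum principle, needle variation, Bielecki norm

## 1. Introduction

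This note concerns the following problem on the rectangle $P=[0,a]\times[0,b]$, whose points are written $\tau=(x,y)$:

$$\text{minimize}\quad J(u)=\int_P f^0(\tau,z_u(\tau),u(\tau))\,d\tau, \tag{1}$$

where $z_u=z=(z^1,z^2)$ solves

$${}^C\!D^\alpha_{x+}z^1=f^1(\tau,z,u),\qquad {}^C\!D^\beta_{y+}z^2=f^2(\tau,z,u),\qquad u(\tau)\in M\subset\mathbb R^m \tag{2}$$

a.e. on $P$, with

$$z^1(0,y)=\delta(y),\qquad z^2(x,0)=\gamma(x) \tag{3}$$

for a.e. $y$ and $x$. Here $\alpha,\beta\in(0,1)$, the function $f^0$ is scalar, and $z^i$, $f^i$ take values in $\mathbb R^{n_i}$ for $i=1,2$.

System (2) is a continuous fractional version of Roesser's discrete model [7]. Idczak [2] obtained necessary optimality conditions for the continuous model of integer order. Well-posedness of the model with Riemann–Liouville derivatives was studied in [3]. For Caputo derivatives and a cost given by a fractional integral, Yusubov and Mahmudov [10] derived a maximum principle by the increment method with an adjoint integral equation.

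The maximum principle for (1)–(3) is due to Kamocki [4, Theorem 1]. His argument first establishes a two-variable Gronwall lemma by estimating iterated fractional integrals, and deduces a bound common to all trajectories. It then changes the control on one small square, restarts the system on that square, and shrinks the square to a Lebesgue point. Formulas (12) and (13) of [4] treat the remainder and the Caputo derivatives of the state increment as zero outside the square. In general they are not (see Section 4), so that route needs a further estimate.

Our aim is a shorter proof which also accounts for this remainder. We cut $P$ into $N^2$ cells and vary the control in each cell separately. The resulting state increments $w_j$ satisfy

$$\max_j|w_j|\to0,\qquad \sum_j|w_j|\le\text{const}$$

uniformly a.e. on $P$ as $N\to\infty$. Each remainder is pointwise $o(|w_j|)$, so the sum of all the remainders tends to zero. Iterated kernels, a bound common to all trajectories, the restarted system and Lebesgue points are not needed. The proof covers the whole of [4, Theorem 1]. It does not use two of the hypotheses made there: boundedness of $M$ and continuity of the derivatives in $z$.

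Several ingredients are known. The increment formula goes back to Rozonoer [8] and is also the basis of [4, 10]. The exponential weight is Bielecki's [1]. Kamocki uses it for the adjoint system and suggests the contraction principle for the state equation. Another way to reach an integral form of the maximum condition is to vary the control on a scattered set supplied by a Lyapunov-type theorem; see Li and Yong [5] and, for singular Volterra equations in one variable, Lin and Yong [6]. The step contributed here is the summation over all cells, which requires no such theorem.

Section 2 fixes the notation and Section 3 proves the maximum principle. Section 4 gives an example in which a variation acts outside its cell. The Appendix contains the weighted-norm lemma and the solvability of the adjoint system.

## 2. Preliminaries

Put $n=n_1+n_2$ and $f=(f^1,f^2)$, and fix $p$ with $\max\{1/\alpha,1/\beta\}<p<\infty$. Norms of vectors are Euclidean, $L^q_n=L^q(P,\mathbb R^n)$, and $\chi_E$ is the indicator of a set $E$. Relations between functions on $P$ are meant almost everywhere.

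The partial Riemann–Liouville integrals in $x$ are

$$I^\alpha_{x+}\varphi(x,y)=\frac1{\Gamma(\alpha)}\int_0^x\frac{\varphi(s,y)}{(x-s)^{1-\alpha}}\,ds,\qquad I^\alpha_{a-,x}\varphi(x,y)=\frac1{\Gamma(\alpha)}\int_x^a\frac{\varphi(s,y)}{(s-x)^{1-\alpha}}\,ds.$$

The left Caputo derivative and the right Riemann–Liouville derivative are

$${}^C\!D^\alpha_{x+}w=\partial_xI^{1-\alpha}_{x+}\big(w-w(0,\cdot)\big),\qquad D^\alpha_{a-,x}w=-\partial_xI^{1-\alpha}_{a-,x}w.$$

The operators in $y$ are defined in the same way.

We use the following textbook facts [9, §§2–3]. The integrals are bounded operators on $L^q$ for $1\le q\le\infty$. On either side, $I^{1-\alpha}I^\alpha=I^1$. If $\varphi(\cdot,y)\in L^p(0,a)$, then $I^\alpha_{x+}\varphi(\cdot,y)$ is continuous, and Hölder's inequality gives

$$|I^\alpha_{x+}\varphi(x,y)|\le c_{\alpha,p}\,x^{\alpha-1/p}\,\|\varphi(\cdot,y)\|_{L^p(0,a)}. \tag{4}$$

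Define

$$K\varphi=(I^\alpha_{x+}\varphi^1,\,I^\beta_{y+}\varphi^2),\qquad K^*\psi=(I^\alpha_{a-,x}\psi^1,\,I^\beta_{b-,y}\psi^2),\qquad \mathcal I=I^\alpha_{x+}+I^\beta_{y+}.$$

The operator $\mathcal I$ acts on scalar functions. It is linear and order preserving, and

$$|K\varphi|\le\mathcal I|\varphi|. \tag{5}$$

By Fubini's theorem,

$$\int_PK^*\psi\cdot\varphi\,d\tau=\int_P\psi\cdot K\varphi\,d\tau,\qquad \psi\in L^\infty_n,\quad\varphi\in L^1_n. \tag{6}$$

As in [4], solutions of (2)–(3) are sought among the functions

$$z(x,y)=(\eta(y),\kappa(x))+K\varphi(x,y),$$

with $\eta,\kappa$ essentially bounded and $\varphi\in L^p_n$. Adjoint variables are sought in

$$K^*(L^\infty_n)=I^\alpha_{a-,x}(L^\infty_{n_1})\times I^\beta_{b-,y}(L^\infty_{n_2}).$$

**Remark 1.** By the facts above, such a function $z$ satisfies $z^1(0,\cdot)=\eta$, $z^2(\cdot,0)=\kappa$ and $({}^C\!D^\alpha_{x+}z^1,{}^C\!D^\beta_{y+}z^2)=\varphi$. Likewise, if $\lambda=K^*\psi$ with $\psi\in L^\infty_n$, then $\lambda\in L^\infty_n$ and

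$$(D^\alpha_{a-,x}\lambda^1,\,D^\beta_{b-,y}\lambda^2)=\psi,\qquad (I^{1-\alpha}_{a-,x}\lambda^1)(a,\cdot)=0,\qquad (I^{1-\beta}_{b-,y}\lambda^2)(\cdot,b)=0.$$

Thus the adjoint boundary conditions hold automatically. In [4] they are printed at $x=0$, $y=0$ in the theorem and used at $x=a$, $y=b$ in the example. Theorem 1 below imposes no boundary condition on $\lambda$, so it covers both readings.

## 3. Maximum principle

Let $M\subset\mathbb R^m$ be any nonempty set, and let $\delta$ and $\gamma$ be measurable and essentially bounded. The following hypotheses are those of [4], with differentiability in place of continuous differentiability.

**$(A)$** For $i=0,1,2$, the function $f^i(\tau,z,v)$ is measurable in $\tau$. For a.e. $\tau$ it is continuous in $v$ for each $z$, and differentiable in $z$ for each $v$.

**$(A_{f^0})$** There are a nonnegative $c_0\in L^1(P)$ and a nonnegative continuous function $\eta_0$ on $[0,\infty)^3$ such that, for a.e. $\tau$, all $z\in\mathbb R^n$, $v\in M$ and $i=1,2$,

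$$|f^0(\tau,z,v)|\le c_0(\tau)\,\eta_0(|z^1|,|z^2|,|v|),\qquad |f^0_{z^i}(\tau,z,v)|\le\eta_0(|z^1|,|z^2|,|v|).$$

**$(A_f)$** There are $L>0$, $\gamma_1\in L^p(0,a)$, $\gamma_2\in L^p(0,b)$ and nonnegative continuous functions $\eta_1,\eta_2$ on $[0,\infty)$ such that, for a.e. $\tau$, all $z,\tilde z\in\mathbb R^n$, $v\in M$ and $i=1,2$,

$$|f^i(\tau,z,v)-f^i(\tau,\tilde z,v)|\le L\big(|z^1-\tilde z^1|+|z^2-\tilde z^2|\big),$$

$$|f^1(\tau,0,v)|\le\gamma_1(x)\,\eta_1(|v|),\qquad |f^2(\tau,0,v)|\le\gamma_2(y)\,\eta_2(|v|).$$

In particular, with $\ell=2L$,

$$|f(\tau,z,v)-f(\tau,\tilde z,v)|\le\ell\,|z-\tilde z|. \tag{7}$$

For measurable $z$ and $u$, the functions $f^i(\cdot,z,u)$ are measurable: approximate first $u$ and then $z$ by simple functions. The functions $f^i_z(\cdot,z,u)$ are measurable as limits of difference quotients.

The admissible controls form the set $\mathcal U_M=\{u\in L^\infty_m: u(\tau)\in M\text{ a.e.}\}$. A pair $(z_*,u_*)$, with $z_*=z_{u_*}$, is *optimal* if $u_*$ minimizes $J$ on $\mathcal U_M$. We first check that $z_u$ and $J(u)$ are well defined.

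**Proposition 1.** *Assume $(A)$, $(A_{f^0})$ and $(A_f)$. For each $u\in\mathcal U_M$, problem (2)–(3) has exactly one solution $z_u$. This solution is essentially bounded, and $J(u)$ is finite.*

**Proof.** By $(A_f)$, we have $f(\cdot,z,u)\in L^p_n$ whenever $z\in L^p_n$. By Remark 1, the solutions are therefore exactly the fixed points in $L^p_n$ of

$$Tz=(\delta(y),\gamma(x))+Kf(\cdot,z,u).$$

From (5) and (7) we get $|Tz-T\tilde z|\le\ell\,\mathcal I|z-\tilde z|$. From $(A_f)$, (4) and the analogue of (4) in $y$, we get $T0\in L^\infty_n$. Lemma 1(b) of the Appendix gives a unique fixed point, which is essentially bounded. Then $J(u)$ is finite by $(A_{f^0})$. ∎

**Theorem 1.** *Assume $(A)$, $(A_{f^0})$ and $(A_f)$, and let $(z_*,u_*)$ be optimal for (1)–(3). Let $\lambda\in K^*(L^\infty_n)$ solve the adjoint system*

$$(D^\alpha_{a-,x}\lambda^1,\,D^\beta_{b-,y}\lambda^2)=f_z(\cdot,z_*,u_*)^T\lambda-f^0_z(\cdot,z_*,u_*), \tag{8}$$

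*and put $H(\tau,z,v)=\lambda(\tau)\cdot f(\tau,z,v)-f^0(\tau,z,v)$. Then*

$$H(\tau,z_*(\tau),u_*(\tau))=\max_{v\in M}H(\tau,z_*(\tau),v)\qquad\text{for a.e. }\tau\in P. \tag{9}$$

There is exactly one such $\lambda$, by Theorem 2 of the Appendix.

**Proof.** *Step 1: the increment of the cost.* Put $\psi=H_z(\cdot,z_*,u_*)$, which is the right side of (8). By Remark 1, $\psi\in L^\infty_n$ and $\lambda=K^*\psi$.

For $u\in\mathcal U_M$, let $w=z_u-z_*$ and $\varphi=f(\cdot,z_u,u)-f(\cdot,z_*,u_*)$. Then $w=K\varphi$, so (6) gives $\int_P\lambda\cdot\varphi\,d\tau=\int_P\psi\cdot w\,d\tau$. Hence

$$\int_P\big[H(\cdot,z_*+w,u)-H(\cdot,z_*,u_*)-\psi\cdot w\big]\,d\tau=J(u_*)-J(u)\le0. \tag{10}$$

*Step 2: one variation in each cell.* Fix $v\in M$ and an integer $k\ge1$. Set

$$h=H(\cdot,z_*,v)-H(\cdot,z_*,u_*)\in L^1(P),$$

$$E=\big\{h>0\big\}\cap\big\{|f(\cdot,z_*,v)-f(\cdot,z_*,u_*)|\le k\big\}.$$

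We shall show that $E$ is a null set.

Divide $P$ into $N^2$ rectangles with sides $a/N$ and $b/N$. They partition $E$ into sets $E_1,\dots,E_{N^2}$. Let $u_j\in\mathcal U_M$ equal $v$ on $E_j$ and $u_*$ elsewhere, and let $w_j=z_{u_j}-z_*\in L^\infty_n$. The dependence on $N$ is suppressed. By (7),

$$|f(\cdot,z_*+w_j,u_j)-f(\cdot,z_*,u_*)|\le\ell|w_j|+k\chi_{E_j},$$

so (5) yields

$$|w_j|\le\ell\,\mathcal I|w_j|+k\,\mathcal I\chi_{E_j}. \tag{11}$$

The set $E_j$ lies in one cell and the kernels $s^{\alpha-1}$, $s^{\beta-1}$ decrease. Therefore

$$\mathcal I\chi_{E_j}\le d_N:=\frac{(a/N)^\alpha}{\Gamma(\alpha+1)}+\frac{(b/N)^\beta}{\Gamma(\beta+1)},\qquad\text{while}\qquad \sum_j\mathcal I\chi_{E_j}=\mathcal I\chi_E\le d_1.$$

Apply Lemma 1(a) to each inequality (11), and also to their sum over $j$. With $C$ the constant of that lemma and $\varepsilon_N=Ckd_N\to0$, we obtain

$$\max_j|w_j|\le\varepsilon_N,\qquad\sum_j|w_j|\le\varepsilon_1. \tag{12}$$

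Outside one null set, these bounds hold for all $N$.

*Step 3: summation.* The functions $\lambda$, $z_*$ and $u_*$ are essentially bounded. By (7) and $(A_{f^0})$, there is a constant $\Lambda$ such that, for a.e. $\tau$, both $H(\tau,\cdot,v)$ and $H(\tau,\cdot,u_*(\tau))$ are $\Lambda$-Lipschitz on the closed ball of radius $\varepsilon_1$ about $z_*(\tau)$. Define

$$\rho(\tau,\zeta)=H(\tau,z_*(\tau)+\zeta,u_*(\tau))-H(\tau,z_*(\tau),u_*(\tau))-\psi(\tau)\cdot\zeta.$$

For a.e. $\tau$, the Lipschitz bound and differentiability give

$$|\rho(\tau,\zeta)|\le2\Lambda|\zeta|\quad\text{for }|\zeta|\le\varepsilon_1,\qquad\rho(\tau,\zeta)=o(|\zeta|)\quad\text{as }\zeta\to0. \tag{13}$$

For $u=u_j$, the integrand in (10) is

$$\rho(\cdot,w_j)+\chi_{E_j}\big[H(\cdot,z_*+w_j,v)-H(\cdot,z_*+w_j,u_*)\big],$$

and the bracket is at least $h-2\Lambda\varepsilon_N$. Adding the $N^2$ inequalities (10), we get

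$$\int_Eh\,d\tau\le2\Lambda ab\,\varepsilon_N+\int_P\sum_j|\rho(\tau,w_j(\tau))|\,d\tau. \tag{14}$$

By (12),

$$\sum_j|\rho(\tau,w_j(\tau))|\le\varepsilon_1\sup_{0<|\zeta|\le\varepsilon_N}\frac{|\rho(\tau,\zeta)|}{|\zeta|}.$$

By (13), this is at most $2\Lambda\varepsilon_1$ and tends to $0$ for a.e. $\tau$ as $N\to\infty$. Dominated convergence in (14) gives $\int_Eh\,d\tau\le0$. Since $h>0$ on $E$, the set $E$ is null.

*Step 4: conclusion.* Take the union of the sets $E$ over all $k$ and all $v$ in a countable dense subset $M_0$ of $M$. This union is null, so for a.e. $\tau$,

$$H(\tau,z_*(\tau),v)\le H(\tau,z_*(\tau),u_*(\tau))\qquad\text{for all }v\in M_0.$$

Continuity in $v$ extends the inequality to all $v\in M$. As $u_*(\tau)\in M$ a.e., (9) follows. ∎

## 4. Theoretical example

The next example shows why the remainders in (14) have to be integrated over all of $P$. It is not used in the proof.

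**Example 1.** Take $n_1=n_2=m=1$, $M=\{0,1\}$, $\delta=\gamma=0$ and

$$f^0=(z^1)^2,\qquad f^1=z^1+u,\qquad f^2=0.$$

The hypotheses of Theorem 1 and of [4, Theorem 1] hold. The pair $z_*=0$, $u_*=0$ is optimal, and $\lambda=0$.

Let $u=\chi_Q$, where $Q=[x_0,x_0+\varepsilon)\times[y_0,y_0+\varepsilon)$ has its closure in the interior of $P$. The increment $w=z_u-z_*$ satisfies $w^1=I^\alpha_{x+}(w^1+\chi_Q)$. Successive approximations starting from $0$ are nonnegative, so $w^1\ge I^\alpha_{x+}\chi_Q$.

Hence $w^1>0$ on the strip $(x_0+\varepsilon,a]\times[y_0,y_0+\varepsilon)$, which is disjoint from $Q$. On this strip,

$${}^C\!D^\alpha_{x+}w^1=w^1\ne0,\qquad\rho(\cdot,w)=-(w^1)^2\ne0.$$

So formulas (12) and (13) of [4] do not hold for these data, although the maximum condition (9) does.

## 5. Conclusions

Under $(A)$, $(A_{f^0})$ and $(A_f)$, the maximum principle for (1)–(3) follows from the increment formula (10) and the two bounds (12). Both bounds come from inequality (11), which is linear in $|w_j|$ and can therefore be summed over the cells. It is never necessary to prove that the remainder of an individual needle variation is negligible compared with the area of its cell.

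## Appendix

A single weighted-norm estimate gives both the Gronwall inequality and the fixed point statement used above.

**Lemma 1.** *Let $\ell>0$.*

*(a) There is $C>0$, depending only on $\ell,\alpha,\beta,a,b$, with the following property. If $\phi\in L^\infty(P)$ and $0\le\phi\le\ell\,\mathcal I\phi+c$ for a constant $c\ge0$, then $\phi\le Cc$.*

*(b) Let $T:L^p_n\to L^p_n$ satisfy $T0\in L^\infty_n$ and $|Tz-T\tilde z|\le\ell\,\mathcal I|z-\tilde z|$ for all $z,\tilde z\in L^p_n$. Then $T$ has exactly one fixed point, and it belongs to $L^\infty_n$.*

**Proof.** Choose $r>0$ with $\ell(r^{-\alpha}+r^{-\beta})\le\frac12$, and put $\omega(x,y)=e^{-r(x+y)}$. For $q\in\{p,\infty\}$, give $L^q$ the equivalent norm $\|\phi\|_{q,r}=\|\omega\phi\|_{L^q}$. We have

$$(\omega\,I^\alpha_{x+}\phi)(x,y)=\int_0^x\frac{e^{-rs}s^{\alpha-1}}{\Gamma(\alpha)}\,(\omega\phi)(x-s,y)\,ds,\qquad\int_0^\infty\frac{e^{-rs}s^{\alpha-1}}{\Gamma(\alpha)}\,ds=r^{-\alpha},$$

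and similarly in $y$. Minkowski's integral inequality therefore gives

$$\|\ell\,\mathcal I\phi\|_{q,r}\le\tfrac12\|\phi\|_{q,r}. \tag{15}$$

In (a), estimate (15) yields $\|\phi\|_{\infty,r}\le\frac12\|\phi\|_{\infty,r}+c$, so we may take $C=2e^{r(a+b)}$.

In (b), the bound $|Tz|\le|T0|+\ell\,\mathcal I|z|$ shows that $T$ maps $L^\infty_n$ into itself. By (15), $T$ is a contraction on both $L^\infty_n$ and $L^p_n$. Banach's principle gives a fixed point in the first space and its uniqueness in the second. ∎

The same lemma solves the adjoint system (compare [4, Theorem 2]).

**Theorem 2.** *Assume $(A)$, $(A_{f^0})$ and $(A_f)$. For any $u_*\in\mathcal U_M$ and $z_*=z_{u_*}$, system (8) has exactly one solution in $K^*(L^\infty_n)$.*

**Proof.** By (7), the matrix $F=f_z(\cdot,z_*,u_*)$ has operator norm at most $\ell$. By Proposition 1 and $(A_{f^0})$, the vector $g=f^0_z(\cdot,z_*,u_*)$ is essentially bounded. By Remark 1, the solutions of (8) in $K^*(L^\infty_n)$ are exactly the essentially bounded fixed points of $\lambda\mapsto K^*(F^T\lambda-g)$. The reflection $(x,y)\mapsto(a-x,b-y)$ turns $K^*$ into $K$, and then (5) shows that Lemma 1(b) applies. ∎
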